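# Cutoff Limitations for Inner Product Graph Decoders

Claude

*Autonomous unpublished manuscript*

## Abstract

An inner product decoder needs linearly many dimensions to reconstruct a star. Lee, Zhang and Kondor remove this obstruction with cutoff dimensions, which enter the inner product with a negative sign. We show that the obstruction returns for every fixed number of cutoffs. For each $q\ge4$, we give explicit $N$-node graphs that can be decoded in total dimension $500q+1$, yet require $(1/4-2^{1-q})N$ dimensions when only $q$ cutoffs are allowed. For a second family we determine the whole trade-off asymptotically. There the constant $1/4$ is attained, every normalized decreasing convex curve occurs, and one extra cutoff can lower the dimension from linear to constant.

## 1 Introduction

### 1.1 Background

A graph autoencoder assigns a vector to each node and predicts an edge when two vectors have a positive inner product (Kipf & Welling, 2016). Lee, Zhang & Kondor (2024) studied the dimension this decoder needs for a faithful reconstruction. They gave a lower bound of $(N+1)/2$ for the star on $N$ nodes and showed that one complex dimension suffices for the same graph. They proposed decoders of the form

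$$\operatorname{sign}(A)=\operatorname{sign}(Z_1Z_1^\top-Z_2Z_2^\top),\qquad Z_1\in\mathbb R^{N\times p},\quad Z_2\in\mathbb R^{N\times q},\tag{1}$$

with $p$ *latent dimensions* and $q$ *cutoff dimensions*. Their diagonal decoder $ZCZ^\top$ takes this form after its columns are rescaled, and their complex decoder is the case $p=q$.

Section 2 develops a lower bound on $p$ in terms of $q$. Section 3 applies it to explicit graphs of rank $O(q)$. Section 4 constructs graphs with a prescribed trade-off between $p$ and $q$, and Section 5 concludes. Four auxiliary lemmas are proved in the Appendix.

### 1.2 Problem motivation

One cutoff handles every star and every complete bipartite graph. It is therefore natural to hope that a few cutoffs, together with a moderate number of latent dimensions, can decode every graph that has a low-dimensional representation of the form (1).

Sign rank lower bounds cannot refute this, since they bound $p+q$, which is small for the graphs in question. A refutation must treat the two kinds of dimension separately, and must remain valid when the entries of $Z_1$ and $Z_2$ lie on arbitrarily different scales.

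### 1.3 Notable related work

Indefinite scores also appear in Hoff (2007), Okuno et al. (2019) and Peysakhovich et al. (2021). Kim et al. (2019) identify the choice of $q$ as a practical difficulty.

Linear lower bounds for graphs of bounded sign rank are known for decoders with at most one negative direction. Besides the star bound, $K_{m,m}$ needs $m$ dimensions when inner products are compared with a common positive threshold (Fiduccia et al., 1998). Bilu & Linial (2005) prove spectral lower bounds for thresholded Euclidean distances. Counting gives linear bounds for almost all sign matrices (Alon et al., 1985), but those matrices have no low-rank representation at all.

Our plan of normalizing a matrix before estimating its spectrum comes from Forster (2002). Kwan & Wigderson (2024) combine scaling with spectral moments to show that every weighted adjacency matrix of an $n$-node graph of girth at least five has at least $n/4$ nonnegative eigenvalues. Chen & Zhang (2026) normalize the positive and negative parts of weighted adjacency matrices. Those matrices vanish on the diagonal and on non-edges, whereas a decoder may place very large entries there. We also borrow the cubic trace method associated with Rosenfeld's (1991) theorem on almost orthogonal vectors, and the use of Yao–Yao partitions for low-rank sign patterns from Alon et al. (2005).

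### 1.4 Our Contributions

Let $p_q(G)$ be the least $p$ for which (1) reconstructs $G$. Theorem 3.1 gives arbitrarily large explicit graphs with

$$p_q(G)\ge\left(\tfrac14-2^{1-q}\right)N\qquad\text{and}\qquad p_{500q+1}(G)=0 .$$

Both parameters are optimal up to absolute constants. Every graph has $p_q\le N$, and a graph decodable in total dimension $q$ has $p_q\le q$. To our knowledge, no linear lower bound for graphs of bounded sign rank has been published for any $q\ge2$.

Theorem 4.1 gives asymptotically matching upper and lower bounds for a second family. It implies that every decreasing convex curve from $1/4$ to $0$ is a limiting trade-off curve. It also gives, for every $q\ge1$, graphs with $p_q\ge N/(5q+5)$ and $p_{q+1}$ bounded. The lower bounds apply to arbitrary embeddings, and hence to every encoder.

## 2 Lower Bounds for Blown-Up Graphs

As in Lee et al. (2024), we ignore diagonals and decode zero as a non-edge. Write $\nu_+(M)$ and $\nu_-(M)$ for the numbers of positive and negative eigenvalues of a symmetric matrix $M$. Both are subadditive, and neither increases under $M\mapsto C^\top MC$. The all-ones matrix is $J$, and $\|\cdot\|$ is the operator norm.

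**Definition 2.1.** A symmetric matrix $M$ *represents* $G$ if, for $i\ne j$, we have $M_{ij}>0$ exactly when $i$ and $j$ are adjacent. The representation is *strict* if no off-diagonal entry is zero. Thus

$$p_q(G)=\min\{\nu_+(M): M\text{ represents }G,\ \nu_-(M)\le q\}.$$

The *blow-up* $H[m]$ replaces each node of $H$ by $m$ pairwise non-adjacent copies. Two copies are adjacent when their originals are.

### 2.1 Bounded representations

Cutoffs have little effect on a representation whose rows are bounded relative to its diagonal. The following lemma is proved in Appendix A.1.

**Lemma 2.2.** *Let $M$ represent a triangle-free graph on $N$ nodes. Suppose that $M$ has unit diagonal, absolute row sums at most $L$, and $\nu_-(M)\le q$. Then $\nu_+(M)\ge N/4-qL^3/8$.*

### 2.2 Balanced frames

We next measure how many nodes can escape this bounded regime.

**Definition 2.3.** Let $H$ have $n$ nodes. A symmetric matrix $F$ is a *weak score* for $H$ if $F_{ij}\ge0$ on edges and $F_{ij}\le0$ elsewhere, including on the diagonal. A *balanced $q$-frame* consists of vectors $x_i\in\mathbb R^n$ and $y_i\in\mathbb R^q$ such that

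$$|y_i|\le1,\qquad \sum_i x_iy_i^\top=0,\qquad F_{ij}=\langle x_i,x_j\rangle-\langle y_i,y_j\rangle\ \text{ is a weak score}.$$

In particular $|x_i|\le|y_i|$. The *mass* of the frame is $\sum_i|y_i|^2$, and $\tau_q(H)$ denotes the largest mass of a balanced $q$-frame.

**Lemma 2.4.** *Let $H$ have $n$ nodes and a perfect matching. There is $K=K(H,q)$ with the following property. Suppose that $E$ represents $H$, that $\nu_-(E)\le q$, and that each $E_{ii}$ is either $1$ or nonpositive. Then there is a set $U$ of at least $n-\tau_q(H)$ nodes with $E_{ii}=1$ and $|E_{ij}|\le K$ for all $i,j\in U$.*

*Proof.* Put $\tau=\tau_q(H)$, and choose $\eta>0$ so that $[n-\tau-3\eta,\,n-\tau)$ contains no integer. By compactness, there is $\theta\in(0,1]$ such that frames still have mass at most $\tau+\eta$ when the diagonal condition is relaxed to $F_{ii}\le\theta$.

Let $V^+=\{i:E_{ii}=1\}$. Consider the nonempty closed set of factorizations $\theta E=XX^\top-YY^\top$ with $X\in\mathbb R^{n\times n}$ and $Y\in\mathbb R^{n\times q}$. Denote their rows by $X_i$ and $Y_i$. For $\gamma\ge0$, define

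$$\Phi_\gamma(X,Y)=\sum_i\log(b_i+|Y_i|^2),\qquad b_i=\begin{cases}1&i\in V^+,\\ \gamma&i\notin V^+.\end{cases}$$

Since $|X_i|^2\le b_i+|Y_i|^2$, every edge $ij$ satisfies

$$0<\theta E_{ij}\le2\sqrt{(b_i+|Y_i|^2)(b_j+|Y_j|^2)}.$$

Multiplying over a perfect matching shows that $\Phi_0$ is finite and bounded below. For $\gamma>0$, the function $\Phi_\gamma$ has compact sublevel sets, and it decreases pointwise to $\Phi_0$ as $\gamma\to0$. We may therefore fix $\gamma>0$ and a minimizer $(X,Y)$ of $\Phi_\gamma$ with $\Phi_\gamma(X,Y)\le\inf\Phi_0+\eta$.

Take a column $u$ of $X$ and a column $v$ of $Y$. Replacing them by $u\cosh t+v\sinh t$ and $u\sinh t+v\cosh t$ preserves $XX^\top-YY^\top$. Differentiating $\Phi_\gamma$ at $t=0$ gives $\sum_i u_iv_i/(b_i+|Y_i|^2)=0$. Hence, with $r_i=(b_i+|Y_i|^2)^{-1/2}$, the vectors $x_i=r_iX_i$ and $y_i=r_iY_i$ satisfy $\sum_i x_iy_i^\top=0$. Their score is $F_{ij}=\theta r_ir_jE_{ij}$, so they form a relaxed frame and have mass at most $\tau+\eta$.

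For $i\in V^+$ we have $1-|y_i|^2=r_i^2\le1$, while

$$\sum_{i\notin V^+}(1-|y_i|^2)\le-\sum_{i\notin V^+}\log|y_i|^2=\Phi_\gamma(X,Y)-\Phi_0(X,Y)\le\eta .$$

Thus $\sum_{i\in V^+}r_i^2\ge n-\tau-2\eta$. The set $U=\{i\in V^+:r_i^2\ge\eta/n\}$ has at least $n-\tau-3\eta$ elements, and hence at least $n-\tau$. Finally, $|F_{ij}|\le3$ gives $|E_{ij}|\le3n/(\theta\eta)$ on $U$. ∎

The two lemmas combine into the bound used in the rest of the paper.

**Proposition 2.5.** *Let $H$ be a triangle-free graph with $n$ nodes and a perfect matching. Then*

$$p_q(H[m])\ge\frac{n-\tau_q(H)}{4}\,m-O_{H,q}(m^{3/4}).$$

*Proof.* Let $M$ represent $H[m]$ with $\nu_-(M)\le q$, and divide it into $m\times m$ blocks $M^{ij}$. Each diagonal block has nonpositive off-diagonal entries. We can therefore write $M^{ii}=a(I-P_i)$ with $a>0$ and $P_i$ symmetric and entrywise nonnegative.

If $P_i$ has spectral radius at least $1$, the Perron–Frobenius theorem gives a nonzero vector $c_i\ge0$ with $c_i^\top M^{ii}c_i\le0$.

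Otherwise, the binomial series for $(I-P_i)^{-1/2}$ shows that $(M^{ii})^{-1/2}$ is entrywise nonnegative with positive diagonal. Multiplying the $i$-th block row and block column by this matrix preserves both the inertia and the represented graph. In this case we may assume $M^{ii}=I$, and we set $c_i=m^{-1/2}\mathbf 1$.

The matrix $E_{ij}=c_i^\top M^{ij}c_j$ satisfies the hypotheses of Lemma 2.4. Let $U$ be the resulting set, and restrict $M$ to the copies of its nodes. For $i,j\in U$, the entries of $M^{ij}$ are all nonnegative or all nonpositive, so their absolute values sum to $m|E_{ij}|\le Km$. Consequently, at most $Kn^2m^{3/4}$ rows have absolute sum greater than $m^{1/4}$. Delete these rows and the corresponding columns, and apply Lemma 2.2 with $L=m^{1/4}$. ∎

## 3 Low Rank Graphs That Need Many Cutoffs

Let $H_D$ be the Borsuk-type graph on $\{-1,1\}^D$ in which two nodes are adjacent when their Hamming distance exceeds $2D/3$. It is triangle-free, because the distances among three points sum to at most $2D$. The antipodal pairs form a perfect matching.

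**Theorem 3.1.** *Let $q\ge4$ and $D=500q$. For all sufficiently large $m$, the graph $G=H_D[m]$ on $N=2^Dm$ nodes satisfies*

$$p_{D+1}(G)=0\qquad\text{and}\qquad p_q(G)\ge\left(\tfrac14-2^{1-q}\right)N.$$

We will show that a weak score with $q$ negative eigenvalues vanishes on almost all of $H_D$. The first tool is a finite form of the Yao–Yao theorem, derived in Appendix A.2.

**Lemma 3.2.** *Let $(y_u)_{u\in S}$ be a finite nonempty family in $\mathbb R^r$. There are a point $o$ and sets $C_1,\dots,C_{2^r}\subseteq S$, each of size at least $2^{-r}|S|$, such that $o\in\operatorname{conv}\{y_u:u\in T\}$ whenever $T\subseteq S$ meets every $C_j$.*

The second tool is concentration of the uniform measure on the cube. Put $\rho=D/13$ and $\beta=4^{-q}$. Then

$$\text{any two sets of measure greater than }\beta\text{ are at distance at most }\rho.\tag{2}$$

Indeed, let $f$ be the distance to the first set. The bounded differences inequality (McDiarmid, 1989) bounds each of $\Pr(f-\mathbb Ef\ge t)$ and $\Pr(f-\mathbb Ef\le-t)$ by $e^{-2t^2/D}$. If the sets are more than $\rho$ apart, one of them lies in such a tail with $t=\rho/2$. Its measure is then at most $e^{-D/338}\le\beta$.

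**Lemma 3.3.** *Let $F$ be a weak score for $H_D$ with $\nu_-(F)\le q$. Then $F$ vanishes on $U\times U$ for some set $U$ of measure at least $1-3\cdot2^{-q}$.*

*Proof.* Start with $U$ equal to the whole cube. We describe a step that either finishes the proof or lowers $r=\nu_-(F|_{U\times U})$ by discarding a set of measure at most $\beta$.

For $u,v\in U$, write $F_{uv}=[z_u,z_v]$, where $z_u=(x_u,y_u)$, $y_u\in\mathbb R^r$, and

$$[(x,y),(x',y')]=\langle x,x'\rangle-\langle y,y'\rangle.$$

Suppose that the nodes with $y_u\ne0$ have measure at most $2^{1-q}$. Then discard them and stop. Since $|x_u|\le|y_u|$, all remaining vectors are zero.

Otherwise, there is a set $S\subseteq U$ of measure greater than $2^{-q}$ whose vectors $y_u$ lie in an open halfspace bounded by a hyperplane through the origin. Apply Lemma 3.2 to $S$. Each $C_j$ has measure greater than $\beta$, and taking $T=S$ shows that $o\ne0$.

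Let $B(w,t)$ denote the Hamming ball of radius $t$. Call a point $w$ of the cube *good* if both $B(w,\rho)$ and $B(-w,\rho)$ meet every $C_j$. By (2), the good points have measure at least $1-2^{q+1}\beta\ge1/2$.

*Each good point determines a null vector.* The balls $B(w,2\rho)$ and $B(-w,2\rho)$ are independent sets. They are completely joined to each other, since $D-4\rho>2D/3$. Let $\zeta$ and $\zeta'$ be any convex combinations of the $z_u$ in these respective balls whose $y$-parts equal $o$. Such combinations exist when $w$ is good. The signs of $F$ give

$$[\zeta,\zeta]\le0,\qquad[\zeta',\zeta']\le0,\qquad[\zeta,\zeta']\ge0.$$

Hence $[\zeta-\zeta',\zeta-\zeta']\le0$. The $y$-part of $\zeta-\zeta'$ is zero, so $\zeta=\zeta'$ and $[\zeta,\zeta]=0$. Since both combinations were arbitrary, this vector depends only on $w$. Call it $\zeta_w$. It is nonzero because $o\ne0$.

*Many good points determine the same vector.* If $w,w'$ are good and at distance at most $\rho$, then $B(w',\rho)\subseteq B(w,2\rho)$, so $\zeta_w=\zeta_{w'}$. Partition the good points by the value of $\zeta_w$. If every class had measure at most $\beta$, then, as $1/2>3\beta$, we could group the classes into two sets of measure greater than $\beta$. These sets would be more than $\rho$ apart, contradicting (2). So some class $W$ has measure greater than $\beta$. Let $\zeta$ be its common vector.

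*This vector uses up a negative direction.* Discard the nodes at distance more than $\rho$ from $W$. By (2), they have measure at most $\beta$. Each remaining node $u$ lies in $B(w,2\rho)$ for some $w\in W$. Expanding $\zeta$ over $B(w,2\rho)$ gives $[z_u,\zeta]\le0$, and expanding it over $B(-w,2\rho)$ gives $[z_u,\zeta]\ge0$. Thus $[z_u,\zeta]=0$.

If the span of the remaining vectors contained an $r$-dimensional negative definite subspace, adjoining $\zeta$ would give an $(r+1)$-dimensional negative semidefinite subspace. That subspace would contain a nonzero vector with zero $y$-part, which is impossible. Hence $r$ has decreased.

There are at most $q$ such steps. The total discarded measure is at most $q\beta+2^{1-q}\le3\cdot2^{-q}$. ∎

*Proof of Theorem 3.1.* Nodes $u,v$ are adjacent exactly when $-\langle u,v\rangle-D/3>0$. Giving every copy of $u$ the cutoff vector $(u,\sqrt{D/3})$ shows that $p_{D+1}(G)=0$.

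Now take a balanced $q$-frame for $H_D$, and apply Lemma 3.3 to its score. On $U$, the vectors $x_u$ and $y_u$ have the same Gram matrix. So there is a linear map $T$ with $\|T\|\le1$ and $x_u=Ty_u$ for $u\in U$. The balance condition gives

$$0=\sum_u\langle x_u,Ty_u\rangle\ge\sum_{u\in U}|y_u|^2-|U^c|.$$

The mass is therefore at most $2|U^c|$, and $\tau_q(H_D)\le6\cdot2^{-q}\cdot2^D$. Proposition 2.5 yields $p_q(G)\ge(\frac14-\frac32\,2^{-q}-o(1))N$. ∎

## 4 Trading Cutoffs for Latent Dimensions

We now prescribe the saving that each successive cutoff produces.

**Theorem 4.1.** *Let $\frac12\ge w_1\ge\dots\ge w_k\ge0$ sum to $1$, let $t_q=\sum_{a>q}w_a$, and let $\varepsilon>0$. There is a graph $H$, with $n$ nodes, such that for all sufficiently large $m$ the graph $G=H[m]$ on $N=nm$ nodes satisfies $p_k(G)\le n$ and*

$$\frac{t_q}{4}-\varepsilon\ \le\ \frac{p_q(G)}{N}\ \le\ \frac{t_q}{4}+w_q+\varepsilon\qquad(1\le q\le k).$$

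The graph $H$ consists of $k$ independent classes joined by an expander. One cutoff can absorb one class, and expansion prevents two classes from sharing a cutoff.

### 4.1 Construction

In this section $\beta\in(0,1/2)$ is a small parameter, to be chosen in terms of $k$ and $\varepsilon$. For arbitrarily large $d$, Lubotzky et al. (1988) construct infinite families of $d$-regular graphs with girth tending to infinity, in which every eigenvalue but the largest has absolute value at most $2\sqrt{d-1}$. We can therefore fix a $d$-regular graph $R$ of girth at least five, on $n_0\ge20d^2/\beta$ nodes, with

$$\|A_R-(d/n_0)J\|\le\beta d.$$

Evaluating this matrix on indicator vectors shows that

$$\text{any two sets of more than }\beta n_0\text{ nodes, possibly equal, are joined by an edge of }R.\tag{3}$$

Take a maximal matching $u_1v_1,\dots,u_hv_h$ in $R$. By (3), it covers $n=2h\ge n_0/2$ nodes. Cut the list $u_1,\dots,u_h,v_1,\dots,v_h$ into consecutive intervals $V_1,\dots,V_k$ with $\big||V_a|-w_an\big|<1$. Let $H$ consist of these nodes and the edges of $R$ between different classes. Then $H$ has girth at least five. Since $|V_a|\le h$, every edge $u_iv_i$ survives, so $H$ has a perfect matching.

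### 4.2 Lower bound

Take a balanced $q$-frame for $H$, with score $F$, and let $B$ be the Gram matrix of the $y_i$. The subscripts "in" and "out" denote the parts of a matrix within classes and between classes.

Restrict $(n_0/d)A_R-J$ to the nodes of $H$, and let $\Delta$ be its out part. Removing diagonal blocks at most doubles the norm, so $\|\Delta\|\le4\beta n$. The entries of $\Delta$ are at least $1$ on edges and equal $-1$ on non-edges between classes. Since $|F_{ij}|\le2$,

$$\|F_{\rm out}\|_F^2\le2\langle\Delta,F\rangle\le2\|\Delta\|\sum_i(|x_i|^2+|y_i|^2)\le16\beta n^2.$$

The matrix $F+B$ is the Gram matrix of the $x_i$. Balance gives $\langle F+B,B\rangle=\|\sum_ix_iy_i^\top\|_F^2=0$. The diagonal blocks contribute nonnegatively to this inner product, because they are positive semidefinite. Hence $\|B_{\rm out}\|_F^2\le-\langle F_{\rm out},B_{\rm out}\rangle$, and so $\|B_{\rm out}\|_F\le\|F_{\rm out}\|_F$. With $S_a=\sum_{i\in V_a}y_iy_i^\top$, we obtain

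$$\sum_{a\ne b}\operatorname{tr}(S_aS_b)=\|B_{\rm out}\|_F^2\le16\beta n^2.$$

Suppose that $q+1$ classes have $\operatorname{tr}S_a\ge4\sqrt\beta\,n$, and let $S$ be the sum of $S_a/\operatorname{tr}S_a$ over these classes. Then $\operatorname{tr}S^2\le(q+1)+1$. But $S$ is a symmetric $q\times q$ matrix of trace $q+1$, so $\operatorname{tr}S^2\ge(q+1)^2/q>q+2$. This contradiction shows that at most $q$ classes have such a large trace. As $\operatorname{tr}S_a\le|V_a|$,

$$\tau_q(H)\le(1-t_q)n+k+4k\sqrt\beta\,n.$$

Since $1/n\le\beta$, Proposition 2.5 gives the lower bound in Theorem 4.1 once $\beta$ is small.

### 4.3 A matching decoder

A single cutoff allows four nodes to share one latent dimension. Call a set of four nodes a *quad* if it induces exactly two disjoint edges. Call a family of disjoint quads *separated* if at most one edge joins any two of them. The next two lemmas are proved by construction in Appendix B.

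**Lemma 4.2.** *If $H'$ is partitioned into $\ell$ separated quads, then $H'[m]$ has a strict representation with $\nu_+\le\ell m$ and $\nu_-\le1$.*

**Lemma 4.3.** *In a graph of girth at least five and maximum degree at most $d$, all but at most $8d^2+1$ edges of any matching can be paired into separated quads.*

Strict representations can be glued together. Partition the nodes of $H$, and let $M_1,M_2,\dots$ strictly represent the blow-ups of the parts. Let $\Sigma$ have diagonal $n$, entries $1$ on the edges of $H$, and entries $-1$ elsewhere. It is positive definite by diagonal dominance. For small $\gamma>0$, the matrix

$$(M_1\oplus M_2\oplus\cdots)+\gamma\,\Sigma\otimes J_m$$

represents $H[m]$. Gluing thus costs at most $n$ latent dimensions and no cutoffs. Using $-J$ on the blow-up of each of $V_1,\dots,V_k$ proves that $p_k(G)\le n$.

For general $q$, take a maximal matching in the subgraph induced by $V_q\cup\dots\cup V_k$. By (3), at most one of these classes has more than $\beta n_0$ unmatched nodes. Lemma 4.3 therefore covers the subgraph by separated quads, apart from a remainder of size

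$$s\le w_qn+1+k\beta n_0+16d^2+2\le w_qn+2(k+1)\beta n.$$

We glue three kinds of parts:

- For each of $V_1,\dots,V_{q-1}$, use $-J$.
- For the union of the quads, use Lemma 4.2.
- For the remainder, use any strict representation with a large positive diagonal. It has $\nu_+=sm$ and $\nu_-=0$.

This uses at most $q$ cutoffs, and

$$p_q(G)\le\frac{(t_q+w_q)n+k-s}{4}\,m+sm+n\le\left(\frac{t_q}4+w_q+O(k\beta)+\frac1m\right)N.$$

Taking $\beta$ small and $m$ large completes the proof of Theorem 4.1. ∎

### 4.4 Consequences

**Corollary 4.4.** *For every $q\ge1$, there are arbitrarily large $N$-node graphs with $p_q\ge N/(5q+5)$ and with $p_{q+1}$ bounded independently of $N$.*

*Proof.* Take $k=q+1$, equal weights, and $\varepsilon=1/(20k)$. ∎

**Corollary 4.5.** *Let $\varphi:[0,1]\to\mathbb R$ be continuous, convex and non-increasing, with $\varphi(0)=1/4$ and $\varphi(1)=0$. For every $\varepsilon>0$ and every sufficiently large $k$, there are arbitrarily large $N$-node graphs with $p_k$ bounded independently of $N$ and*

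$$\left|\frac{p_q}{N}-\varphi\!\left(\frac qk\right)\right|\le\varepsilon\qquad(1\le q\le k).$$

*Proof.* Take $w_a=4\big(\varphi(\frac{a-1}k)-\varphi(\frac ak)\big)$. These weights are nonnegative and non-increasing, they sum to $1$, and $t_q/4=\varphi(q/k)$. By continuity, $w_1\to0$ as $k\to\infty$. Apply Theorem 4.1 with $\varepsilon/2$. ∎

## 5 Conclusion

No fixed number of cutoffs removes the linear dimension barrier for inner product decoders, even on graphs whose rank is only a constant factor above that number. This supports the choice of Lee et al. (2024) to let the decoder learn the split between latent and cutoff dimensions.

Our results concern exact reconstruction, and the compactness step in Lemma 2.4 leaves the required size of $m$ unspecified. The constant $1/4$ is asymptotically exact for the graphs of Section 4, but we do not know whether other graphs of bounded rank force a larger constant for every $q$. We also do not know whether the one-step drop in Corollary 4.4 can be made $cN$ with $c>0$ independent of $q$.

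## Appendix A. Tools for the Lower Bounds

### A.1 Proof of Lemma 2.2

Write $M=I+P-Q$, where $P$ and $Q$ are entrywise nonnegative, with zero diagonals and disjoint supports. Put $W=I+P+Q$. The matrices $M$, $W$ and $I-P$ have norm at most $L$. Since $M$ has at most $q$ negative eigenvalues,

$$\operatorname{tr}(TMT)\ge-qL^3\qquad\text{for }T=W\text{ and }T=I-P.$$

We have $\operatorname{tr}P=\operatorname{tr}(PQ)=0$. Also $\operatorname{tr}P^3=0$, because the graph is triangle-free. Therefore

$$-qL^3\le\operatorname{tr}\big((I-P)M(I-P)\big)=N-\operatorname{tr}P^2-\operatorname{tr}(P^2Q)\le N-\operatorname{tr}P^2.$$

It follows that $\operatorname{tr}(I+P)^3=N+3\operatorname{tr}P^2\le4N+3qL^3$. Cubing $W+M=2(I+P)$ and $W-M=2Q$, and subtracting the traces, gives

$$\operatorname{tr}M^3=4\operatorname{tr}(I+P)^3-4\operatorname{tr}Q^3-3\operatorname{tr}(WMW)\le16N+15qL^3.$$

The positive eigenvalues of $M$ thus have sum at least $N$ and sum of cubes at most $16(N+qL^3)$. By Hölder's inequality, $N^3\le16\,\nu_+(M)^2(N+qL^3)$. Hence

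$$\nu_+(M)\ge\frac N4\left(1+\frac{qL^3}N\right)^{-1/2}\ge\frac N4-\frac{qL^3}8.\qquad∎$$

### A.2 Proof of Lemma 3.2

We use the following theorem (Yao & Yao, 1985; see also Lehec, 2009). For a probability measure on $\mathbb R^r$ with a continuous positive density, there are a point, called the center, and a partition into $2^r$ convex regions of equal measure, such that every closed halfspace containing the center contains a region.

Apply it to the uniform mixture of the Gaussians $\mathcal N(y_u,\sigma^2I)$, and let $o_\sigma$ be the center. Let $C_j$ consist of those $u$ for which $y_u$ is within distance $\sqrt\sigma$ of the $j$-th region. Then $2^{-r}\le|C_j|/|S|+o(1)$ as $\sigma\to0$. Pass to a sequence $\sigma\to0$ along which all the $C_j$ are constant. These sets have the required size.

Let $T$ meet every $C_j$. If $o_\sigma$ were more than $\sqrt\sigma$ from $\operatorname{conv}\{y_u:u\in T\}$, the same would hold for some closed halfspace containing $o_\sigma$, and hence for some region. The corresponding $C_j$ would then miss $T$. So $o_\sigma$ is within $\sqrt\sigma$ of every such hull. The centers are therefore bounded, and any limit point of them serves as $o$. ∎

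## Appendix B. Construction of the Matching Decoder

### B.1 Proof of Lemma 4.2

In each quad, assign $s_i=1$ to both ends of one edge and $s_i=-1$ to both ends of the other. On each edge, assign $\alpha_i=3$ to one end and $\alpha_i=4$ to the other. Copies inherit these labels. Partition $H'[m]$ into $\ell m$ blocks, each containing one copy of every node of a quad.

For distinct blocks $B,B'$, we choose $f\in\mathbb R^B$ and $g\in\mathbb R^{B'}$ so that

$$s_ig_j+f_is_j-\alpha_i\alpha_j\qquad(i\in B,\ j\in B')\tag{4}$$

is positive on edges and negative on non-edges. There are three cases.

1. *No edge joins the blocks.* Take $f=g=0$.
2. *A single edge $i_0j_0$ joins them.* Take $f_{i_0}=8.5\,s_{j_0}$ and $g_{j_0}=8.5\,s_{i_0}$, with all other entries zero. Then (4) is at least $17-16>0$ on that edge and at most $8.5-9<0$ elsewhere.
3. *They are copies of the same quad.* Take $f_i=s_i(\alpha_i^2/2-1/8)$ and $g_j=s_j(\alpha_j^2/2-1/8)$. If $s_i\ne s_j$, then (4) is negative. If $s_i=s_j$, it equals $(\alpha_i-\alpha_j)^2/2-1/4$, which is $1/4$ on edges and $-1/4$ otherwise.

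Let $\lambda$ be large. Define a vector $v_B$ for each block, equal to $\lambda s$ on $B$. For each unordered pair of blocks as above, set $v_B=g/\lambda$ on $B'$ and $v_{B'}=f/\lambda$ on $B$. Consider

$$M=\sum_Bv_Bv_B^\top-\alpha\alpha^\top .$$

Within a block, $M_{ij}=\lambda^2s_is_j+O(1)$. Between blocks, $M_{ij}$ equals (4) up to $O(\lambda^{-2})$. For large $\lambda$, this is a strict representation with $\nu_+\le\ell m$ and $\nu_-\le1$. ∎

### B.2 Proof of Lemma 4.3

Let $\Gamma$ be the graph whose nodes are the matching edges, two being adjacent when an edge of the original graph joins them. Its maximum degree is at most $2d$. By the girth assumption, each edge of $\Gamma$ comes from exactly one original edge.

Take a maximal family of disjoint pairs in $\Gamma$ such that the members of each pair are at distance at least three, and at most one edge joins any two pairs. These pairs give separated quads.

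Suppose that $e$ is unpaired. At most $4d^2+1$ nodes of $\Gamma$ are within distance two of $e$, and at most $4d^2$ are adjacent to the partner of a neighbor of $e$. If more than $8d^2+1$ nodes are unpaired, we can choose an unpaired $e'$ of neither kind.

Consider an existing pair. Two edges joining it to $\{e,e'\}$ cannot share an endpoint, by the distance conditions. Nor can they be disjoint, since $e'$ would then be adjacent to the partner of a neighbor of $e$. So $\{e,e'\}$ can be added to the family, contradicting maximality. ∎
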